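# Privacy of Stable Sketches between Cauchy and Gaussian: Exact Guarantees without Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections with $p$-stable entries are the standard way to compress a vector while retaining its $\ell_p$ norm. For $p\le1$, the resulting sketch satisfies pure differential privacy (DP) with no added noise. For $p=2$ it does not. Wang, Pinelis and Song (2022) left open the range $1<p<2$, where the likelihood ratio between stable laws of different scales is no longer monotone. We settle this range. We prove that the ratio has exactly one turning point, which gives the exact privacy parameter of the sketch. This parameter is finite and diverges like $\log\frac1{2-p}$ as $p\to2$. We then show that pure DP is lost once two vectors share a projection, and we find the sharp polynomial rate of the failure probability. Finally, we give a pure-DP streaming estimator of the $p$-th frequency moment, for all $0<p\le2$, with optimal additive error and the space complexity of non-private estimation.

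## 1 Introduction

**Context.** Many learning tasks need only the size of a high-dimensional vector $x\in\mathbb R^m$, measured by the moment $F_p(x)=\|x\|_p^p$ with $0<p\le2$. The *stable sketch* (Indyk, 2006; Li, 2008) replaces $x$ by
$$y=Sx\in\mathbb R^r,\tag{1}$$
where $S$ has independent symmetric $p$-stable entries. The sketch can be maintained as $x$ is updated, and $r=O(\gamma^{-2})$ counters determine $F_p(x)$ within a factor $1\pm\gamma$.

Several sketches are differentially private without modification, provided that their randomness stays secret. Blocki et al. (2012) proved approximate DP for Gaussian projections of matrices with large singular values, and Lev et al. (2026) study faster variants. Smith et al. (2020) and Dickens et al. (2022) treated sketches that count distinct elements. The closest work is that of Wang et al. (2022), who proved pure DP for (1) when $p\le1$. Their proof rests on the monotonicity of a ratio of stable densities. They observed that monotonicity fails for $1<p<2$, and asked for the shape of the ratio and the resulting privacy parameter. Their space bound also exceeds the non-private optimum by a logarithmic factor.

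A second line of work adds noise. Blocki et al. (2023) privatize any tunable approximation algorithm by running it at higher precision, an approach also taken in a recent treatment of turnstile streams (arXiv:2612.36327). This protects the final estimate, and its space grows polynomially in $1/\epsilon$. Additive stable noise was analyzed by Ito et al. (2021) and Şimşekli et al. (2024). There the data shift the distribution, whereas in (1) they rescale it.

On the probabilistic side, Kanter (1975) showed that the ratio in question crosses the level one only once on the positive axis. Simon (2016) characterized the total positivity of stable semigroups, which governs when the ratio is monotone. To our knowledge, its shape and maximum in the non-monotone range were unknown.

**Objective.** We determine the privacy of (1) for $1<p<2$. Since stable densities have no closed form, we count the level crossings of their ratio indirectly. We write the logarithm of a squared counter as a sum of three independent terms. One has a log-convex density on a half-line, for which crossings are easy to count. The other two cannot create new crossings.

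**Contributions.**

- For $1<p<2$, the likelihood ratio rises to a single peak and then falls (Theorem 2). The unmodified sketch is therefore pure DP, and the peak gives its exact parameter (Theorem 4).
- If neighboring norms differ by a factor $\lambda\le2$, the privacy loss per counter is asymptotic to $(1-\lambda^{-2})\log\frac1{2-p}$ as $p\to2$. Under approximate DP, the dependence on $p$ disappears.
- If one matrix sketches $d\ge2$ features of $n$ bounded records, then $\delta$ must be at least of order $n^{-1-p/(d-1)}$. Padding with isotropic stable noise attains this exponent (Theorem 5).
- For all $0<p\le2$, pure-DP estimation of $F_p$ is possible with optimal additive error and $O(\gamma^{-2})$ counters, whatever the value of $\epsilon$ (Theorem 6). This result needs no random oracle or cryptographic assumption.

## 2 Technical Background

### 2.1 Differential privacy

A randomized algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if, for all neighboring inputs $x\sim x'$ and all events $E$,
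$$\mathbb P(\mathcal A(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in E)+\delta .$$
When $\delta=0$, we call it *$\epsilon$-DP*, or pure DP. We use three standard facts (Dwork and Roth, 2014). DP survives post-processing. The parameters of independent releases add. Finally, $(\epsilon,\delta)$-DP holds if the log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$.

### 2.2 Stable distributions

Let $Z$ have characteristic function $e^{-|t|^p}$ and density $f$. The following facts hold for $0<p<2$ (Zolotarev, 1986). First,
$$Z\overset d=\sqrt{2V}\,G,\qquad \mathbb Ee^{-sV}=e^{-s^{p/2}},\qquad \mathbb EV^{-s}=\frac{\Gamma(1+2s/p)}{\Gamma(1+s)}\quad(s\ge0),\tag{2}$$
where $G$ is standard Gaussian and $V>0$ is independent of $G$. In particular, $f$ is positive, smooth, even, and strictly decreasing on $[0,\infty)$. Second, as $z\to\infty$,
$$u(z):=z^{1+p}f(z)=c_p+d_pz^{-p}+O(z^{-2p}),\tag{3}$$
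where $c_p=\Gamma(1+p)\sin(\pi p/2)/\pi$ and $d_p=-\Gamma(1+2p)\sin(\pi p)/(2\pi)$. Note that $d_p>0$ for $1<p<2$.

## 3 Main Assumptions

For the unmodified sketch, we adopt the real-valued model of Wang et al. (2022).

**Assumption 1.** The entries of $S$ are independent copies of $Z$. The observer sees $Sx$ once and does not see $S$.

The counters are then independent copies of $\|x\|_pZ$, so the relevant sensitivity is multiplicative.

**Assumption 2.** The inputs are nonzero, and $\lambda:=\sup_{x\sim x'}\|x\|_p/\|x'\|_p$ lies in $(1,\infty)$.

Here are two examples for $p\ge1$.

**Example 1 (Insertion streams).** A stream has $n$ updates, each adding an integer between $1$ and $M$ to one coordinate. Neighbors differ in one update. Then $\|x\|_p\le\|x'\|_p+M$ and $\|x'\|_p^p\ge\|x'\|_1\ge n$. Hence $\lambda\le1+Mn^{-1/p}$.

**Example 2 (Signed data).** Suppose that neighbors satisfy $\|x-x'\|_p\le1$. Append a dummy coordinate of value $\tau$, in the spirit of the phantom elements of Smith et al. (2020). The padded vectors have $\lambda\le1+1/\tau$.

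## 4 Privacy of the Unmodified Sketch

For $\lambda>1$, we define the likelihood ratio of $Z$ against $Z/\lambda$, and its largest logarithm, by
$$R_\lambda(z)=\frac{f(z)}{\lambda f(\lambda z)},\qquad \epsilon_p(\lambda)=\sup_{z\ge0}\log R_\lambda(z).$$

**A factorization of the mixing variable.** Our first step is a form of the factorization of Kanter (1975). The exponential-mixture property of the last factor is due to Jedidi and Simon (2013). We include a short proof.

**Lemma 1.** *Let $0<p<2$ and $a=2/p-1$. Then $V\overset d=c\,L^{-a}e^{W}$, where $c>0$ is a constant, $L$ is standard exponential, and $W>0$ is independent of $L$. The density $w$ of $W$ is a mixture of exponential densities, and hence is positive and log-convex on $(0,\infty)$.*

**The shape of the likelihood ratio.** By log-convexity, a translate of $w$ minus a multiple of $w$ changes sign at most twice. On the logarithmic scale, $G$ and $L$ act by convolutions that do not increase the number of sign changes. Simon (2015) combined the same two kinds of ingredients to prove that positive stable densities are bell-shaped. Here they determine the ratio completely.

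**Theorem 2.** *Let $1<p<2$ and $\lambda>1$. There is a unique $z_\lambda\in(0,\infty)$ such that $R_\lambda$ increases strictly on $[0,z_\lambda]$, starting from $1/\lambda$, and decreases strictly on $[z_\lambda,\infty)$, with limit $\lambda^p$.*

**The height of the peak.** Set
$$\Lambda_p=\log\frac6{2-p},\qquad \kappa_p=2\Lambda_p+3\log(1+\Lambda_p)+3 .$$

**Lemma 3.** *Let $1<p<2$. The function $\epsilon_p$ is continuous and increasing, and*
$$p\log\lambda<\epsilon_p(\lambda)\le\min\{\kappa_p\log\lambda,\ p\log\lambda+\Lambda_p\}.\tag{4}$$
*For $1<\lambda\le2$, with an absolute implied constant,*
$$\epsilon_p(\lambda)=(1-\lambda^{-2})\big(\Lambda_p+O(\log\Lambda_p)\big).\tag{5}$$

**Privacy guarantee.** We can now state the main result.

**Theorem 4.** *Let $1<p<2$, and let Assumptions 1 and 2 hold.*

*(a) The sketch (1) is $\epsilon$-DP if and only if*
$$\epsilon\ \ge\ r\,\epsilon_p(\lambda)=r\log R_\lambda(z_\lambda).$$

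*(b) If $\ell:=\log\lambda\le1/4$, then for every $\delta\in(0,1)$ the sketch is $(\epsilon,\delta)$-DP with*
$$\epsilon=2r\ell^2+3\ell\Big(\sqrt{r\log(1/\delta)}+\log(1/\delta)\Big).$$

In Example 1, the entire sketch is thus $(r\kappa_pMn^{-1/p})$-DP at no loss of accuracy. The exact parameter can be found by a one-dimensional search, since $R_\lambda$ has only one local maximum on $[0,\infty)$.

For $p\le1$, the most revealing counter value is zero, and the loss per counter is $\log\lambda$. For $1<p<2$, neither zero nor the tail is the worst case. Using either $\log\lambda$ or $p\log\lambda$ would understate the loss, by a factor that is unbounded as $p\to2$. Letting $\lambda\downarrow1$ in (5) also shows that the leading term $2\Lambda_p$ of $\kappa_p$ is sharp.

### 4.1 Several vectors with one matrix

The Gaussian theorem of Blocki et al. (2012) covers a whole data matrix $A\in\mathbb R^{n\times d}$, and its requirement on the singular values is polylogarithmic in $1/\delta$. To see whether this extends to $p<2$, consider the release
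$$SA+\sigma^{1/p}\,\Xi,\qquad \sigma\ge0.\tag{6}$$
The $r$ rows of $\Xi$ are independent with characteristic function $e^{-\|t\|_2^p}$, and $\Xi$ is independent of $S$. Thus $\sigma$ plays the role of a number of dummy records, and $\sigma=0$ is the unmodified sketch. Rows of $A$ have Euclidean norm at most one, and neighbors differ by adding or removing a row.

**Theorem 5.** *Let $0<p<2$ and $d\ge2$. There are constants $c,C>0$, depending only on $p$ and $d$, such that the following hold.*

*(a) For every $A$ with $n$ rows and $n+\sigma\ge1$, there is a unit row whose addition violates $(\epsilon,\delta)$-DP unless*
$$\delta\ge c\,e^{-\epsilon p/(d-1)}(n+\sigma)^{-1-p/(d-1)}.$$

*(b) If $\epsilon\le1$ and $\sigma\ge Cr/\epsilon$, then (6) is $(\epsilon,\delta)$-DP on all inputs, with*
$$\delta=C\,\epsilon^{-p/(d-1)}(r/\sigma)^{1+p/(d-1)}.$$

For fixed $r$ and $\epsilon$, the optimal $\delta$ is therefore $\Theta(\sigma^{-1-p/(d-1)})$. Part (a) holds for every $A$, so good conditioning of the data does not restore pure DP.

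## 5 Private Moment Estimation in Optimal Space

Suppose now that only an estimate of $F_p(x)$ is required. The vector $x\in\mathbb Z^m$ receives signed updates, and its entries remain bounded by $M$ in absolute value. Neighboring streams have final vectors with $\|x-x'\|_1\le1$. We call an estimate $\widehat F$ *$(\gamma,B)$-accurate* if, on every stream,
$$|\widehat F-F_p(x)|\le\gamma F_p(x)+B$$
with probability at least $3/4$.

**Theorem 6.** *Fix $p\in(0,2]$ and put $\bar p=\max(1,p)$. Let $0<\gamma\le1/4$, $0<\epsilon\le1$ and $N=\max(m,M,1/\gamma,1/\epsilon)$. Implied constants depend only on $p$.*

*(a) There is a one-pass $\epsilon$-DP algorithm that is $(\gamma,B)$-accurate with $B=O(\gamma^{1-\bar p}\epsilon^{-\bar p})$ and stores $O(\gamma^{-2}\log N)$ bits, including its randomness. This algorithm is non-uniform: it consults a fixed public table. An explicit version stores $O(\gamma^{-2}\log N+\log^2N)$ bits.*

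*(b) If $m,M\ge1/(\gamma\epsilon)$, then every $(\gamma,B)$-accurate $\epsilon$-DP algorithm has $B=\Omega(\gamma^{1-\bar p}\epsilon^{-\bar p})$, regardless of its space.*

Privacy costs no extra counters because the relative error of a stable sketch has the same law for every input. The noise has to hide only the change in the true norm, and not the much larger approximation error.

### 5.1 Comparison to prior work

Without privacy, $\Theta(\gamma^{-2}\log m)$ bits are necessary and sufficient for polynomially bounded streams with $\gamma\ge m^{-0.49}$ (Kane et al., 2010). The lower bound also applies to non-uniform algorithms. It survives a polynomial additive error $B$, because one can multiply all updates by $\lceil(B/\gamma)^{1/p}\rceil$.

In this regime, Theorem 6 is optimal in both space and error. The explicit version is optimal as well when $\gamma^{-2}\ge\log N$. The theorem removes the logarithmic overhead of Wang et al. (2022), although it does so with a modified algorithm. By comparison, the transformation of Blocki et al. (2023) runs a sketch at precision of order $\gamma\epsilon/\log(1/\delta)$, which multiplies the number of counters by at least order $\epsilon^{-2}$.

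## 6 Conclusion

The stable sketch of a single vector is pure DP for every $p<2$. For $1<p<2$, its exact parameter is given by the unique peak of a likelihood ratio and diverges logarithmically at the Gaussian endpoint. Sharing the matrix among several vectors forces a polynomial failure probability. When only the moment is released, pure privacy is compatible with optimal error and optimal space. Removing the additive $\log^2N$ term from the explicit algorithm remains open.

# Appendix

- Appendix A proves the results of Section 4.
- Appendix B proves the result of Section 5.
- Appendix C states the classical tools that we use.

## A Proofs of the Results of Section 4

### A.1 Proof of Lemma 1

The function $\eta(t)=\lfloor(1+a)t\rfloor-\lfloor t\rfloor-\lfloor at\rfloor$ takes values in $\{0,1\}$ and vanishes for $t<1/(1+a)$. Put
$$\psi(s)=\exp\Big(-\int_0^\infty\Big(\frac1t-\frac1{t+s}\Big)\eta(t)\,dt\Big),\qquad \Phi(s)=\frac{\Gamma(1+(1+a)s)}{\Gamma(1+s)\Gamma(1+as)}.$$
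For every $b>0$,
$$\int_0^\infty\frac{2\lfloor bt\rfloor}{(t+s)^3}\,dt=\sum_{k\ge1}\frac1{(s+k/b)^2}=\frac{d^2}{ds^2}\log\Gamma(1+bs).$$
Hence $\log\psi$ and $\log\Phi$ have the same second derivative. Both vanish at zero, so $\Phi(s)=c^{-s}\psi(s)$ for some $c>0$.

By Lemma 7, $\psi(s)=\mathbb Ee^{-sW}$, where the law of $W$ is a mixture of exponential laws with a possible atom at zero. The atom has mass $\psi(\infty)$. Stirling's formula gives $\psi(s)\sim Cs^{-1/2}e^{c's}$ for constants $C>0$ and $c'$. The bounds on $\eta$ give $(1+(1+a)s)^{-1}\le\psi(s)\le1$, which forces $c'=0$. So there is no atom.

Finally, $\mathbb E(cL^{-a}e^W)^{-s}=\Gamma(1+as)\Phi(s)$. By (2), this equals $\mathbb EV^{-s}$ for all $s\ge0$, which identifies the two laws. ∎

### A.2 Proof of Theorem 2

**Each level is attained at most twice.** By (2) and Lemma 1,
$$Y:=\log(Z^2/4)\overset d=\log c+\log(G^2/2)-a\log L+W.$$
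Both $G^2/2$ and $L$ are gamma variables. Up to a translation, the density $g$ of $Y$ is therefore $k_1*k_2*w$, where $k_1$ and $k_2$ are kernels of the type in Lemma 8. Here we extend $w$ by zero to the negative axis.

Fix $b>0$, put $t=2\log\lambda$, and consider $\varphi(y)=w(y+t)-b\,w(y)$. This function vanishes for $y<-t$ and is positive on $(-t,0)$. On $(0,\infty)$ it has the sign of $w(y+t)/w(y)-b$, which is nondecreasing by log-convexity. Thus $\varphi$ has at most two sign changes.

Two applications of Lemma 8 show that $g(y+t)-b\,g(y)$ has at most two zeros. With $z=2e^{y/2}$, we have $g(y)=zf(z)$, so $g(y)/g(y+t)=R_\lambda(z)$. Hence $R:=R_\lambda$ takes each value at most twice on $(0,\infty)$.

**There is an interior maximum.** We have $R(0)=1/\lambda$, and $R(z)>1/\lambda$ for $z>0$ because $f$ decreases. Moreover,
$$R(z)=\lambda^p\,u(z)/u(\lambda z).\tag{7}$$
Since $d_p>0$, (3) shows that $R(z)$ tends to $\lambda^p$ from above. So $R$ attains a global maximum, larger than $\lambda^p$, at some $z_\lambda\in(0,\infty)$.

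**The ratio is monotone on each side.** Suppose that $0<z_1<z_2\le z_\lambda$ and $R(z_1)>R(z_2)$. Any level strictly between these two values is attained in each of $(0,z_1)$, $(z_1,z_2)$ and $(z_2,z_\lambda)$, which is impossible.

Suppose instead that $z_\lambda\le z_1<z_2$ and $R(z_1)<R(z_2)$. Any intermediate level is then attained in each of $(0,z_\lambda)$, $(z_\lambda,z_1)$ and $(z_1,z_2)$, which is also impossible. Since $R$ is constant on no interval, both monotonicities are strict. ∎

### A.3 Proof of Lemma 3

The lower bound in (4) follows from Theorem 2.

**Step 1: monotonicity.** Let $z_\lambda\le z<z'$. Then $R_\lambda(\lambda^kz)\ge R_\lambda(\lambda^kz')$ for all $k\ge0$. Multiplying over $k<j$ and using (7) gives
$$u(z)/u(\lambda^jz)\ge u(z')/u(\lambda^jz').$$
Letting $j\to\infty$, we find that $u$ is nonincreasing on $[z_\lambda,\infty)$. In particular, $u\ge c_p$ there. For $\lambda'>\lambda$, evaluating $R_{\lambda'}$ at $z_\lambda$ now gives $\epsilon_p(\lambda')\ge\epsilon_p(\lambda)+p\log(\lambda'/\lambda)$.

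**Step 2: the bound $p\log\lambda+\Lambda_p$.** Put $T=z^2/(4V)$. By (2), $zf(z)=\mathbb E[\sqrt{T/\pi}\,e^{-T}]$. The inequalities $\sqrt T(1+T)e^{-T}\le2/e$ and $(1+T)^{-1}\le1-e^{-1/T}$ yield
$$zf(z)\le\frac2{e\sqrt\pi}\,\mathbb E\big(1-e^{-4V/z^2}\big)\le\frac2{e\sqrt\pi}\Big(\frac2z\Big)^p.$$
Thus $\sup u\le8/(e\sqrt\pi)$. Also $c_p\ge(2-p)/\pi$, so $\sup u/c_p\le6/(2-p)$. Since $u(\lambda z_\lambda)\ge c_p$, (7) gives $\epsilon_p(\lambda)\le p\log\lambda+\Lambda_p$. As $p<2$, it follows that
$$\log\frac{f(z/\mu)}{f(z)}\le3\log\mu+\Lambda_p\qquad\text{for all }z>0,\ \mu>1.\tag{8}$$

**Step 3: nearby scales.** Write $\Lambda=\Lambda_p\ge\log6$ and $h(z)=-zf'(z)/f(z)\ge0$. Then
$$\log R_\lambda(z)=\int_z^{\lambda z}(h(t)-1)\,\frac{dt}t.\tag{9}$$
By (2), $v\mapsto f(\sqrt v)$ is the Laplace transform of a positive measure, and hence is log-convex. Together with (8), this gives, for $1<\lambda\le\mu$,
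$$\log\frac{f(z/\lambda)}{f(z)}\le\frac{1-\lambda^{-2}}{1-\mu^{-2}}\,(3\log\mu+\Lambda).\tag{10}$$
Take $\mu^2=1+\Lambda$, divide by $\log\lambda$, and let $\lambda\downarrow1$. Since $3\log(1+\Lambda)\le2\Lambda$, we obtain
$$h(z)\le(1+1/\Lambda)\big(2\Lambda+3\log(1+\Lambda)\big)\le\kappa_p+1.$$
By (9), this completes (4). It also shows that $\epsilon_p$ is Lipschitz in $\log\lambda$. Taking $\mu^2=3+\Lambda>4$ in (10) gives the upper bound in (5).

**Step 4: the lower bound in (5).** Let $f_2(z)=e^{-z^2/4}/(2\sqrt\pi)$. The integral $\int_0^\infty(1+t^2)\,|\partial_pe^{-t^p}|\,dt$ is bounded uniformly in $p\in[1,2]$. Fourier inversion therefore gives
$$|f(z)-f_2(z)|\le Ce^{-\Lambda},\qquad |f'(z)-f_2'(z)|\le Cze^{-\Lambda}.$$
Let $z_0^2=4(\Lambda-\log\Lambda)$. For $0<z\le z_0$, we have $f_2(z)\ge\Lambda e^{-\Lambda}/(2\sqrt\pi)$ and $f_2'(z)=-zf_2(z)/2$. Both relative errors are thus $O(1/\Lambda)$.

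Consequently, $h(z)\ge(1-C'/\Lambda)z^2/2$ on $(0,z_0]$ once $\Lambda$ exceeds an absolute constant. Applying (9) at $z_0/\lambda$ gives
$$\epsilon_p(\lambda)\ge(1-\lambda^{-2})(\Lambda-\log\Lambda)(1-C'/\Lambda)-\log\lambda.$$
Since $\log\lambda\le1-\lambda^{-2}$ on $[1,2]$, the claim follows. For bounded $\Lambda$, it follows from $\epsilon_p>0$ by enlarging the implied constant. ∎

### A.4 Proof of Theorem 4

**(a)** Take neighbors whose norms have ratio $\lambda'\in(1,\lambda]$, and divide the sketches by the larger norm. Their log-likelihood ratio at $y$ is $\sum_j\log R_{\lambda'}(|y_j|)$.

By Theorem 2, this continuous function has minimum $-r\log\lambda'$ and maximum $r\epsilon_p(\lambda')>r\log\lambda'$. The exact parameter for this pair is therefore $r\epsilon_p(\lambda')$. By Lemma 3, its supremum over all pairs is $r\epsilon_p(\lambda)$.

**(b)** We condition on the mixing variables in (2), as Şimşekli et al. (2024) do for additive stable noise. The sketch is a post-processing of $\|x\|_p(G_1,\dots,G_r)$, obtained by multiplying coordinate $j$ by $\sqrt{2V_j}$.

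Let $t=\log(\|x'\|_p/\|x\|_p)$, so that $|t|\le\ell$, and let $Q=\sum_jG_j^2$. Under $x$, the Gaussian log-likelihood ratio equals
$$\tfrac r2\big(e^{-2t}-1+2t\big)+\tfrac12\big(e^{-2t}-1\big)(Q-r).$$
The first term is at most $2r\ell^2$, and $|e^{-2t}-1|\le3\ell$. Each of $Q-r$ and $r-Q$ exceeds $2\sqrt{rs}+2s$ with probability at most $e^{-s}$ (Laurent and Massart, 2000, Lemma 1). We apply the relevant one with $s=\log(1/\delta)$. ∎

### A.5 Proof of Theorem 5

Constants may change from line to line.

**(a)** Let $\xi$ be the first row of (6), and put $\nu=n+\sigma$. Each coordinate of $\xi$ is stable with scale at most $\nu^{1/p}$, so $\mathbb P(\|\xi\|_2>t)\le C\nu t^{-p}$. Choose $\tau=C\nu^{1/p}\ge1$ such that $\mathbb P(\|\xi\|_2\le\tau)\ge1/2$.

Adding a unit row $v$ changes $\xi$ into $\xi+Zv$, with $Z$ independent of $\xi$. For $\rho\ge\tau$, let
$$E_v=\{y:\ \|y\|_2\ge\rho,\ \operatorname{dist}(y,\mathbb Rv)\le\tau\}.$$
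Then $\mathbb P(\xi+Zv\in E_v)\ge\frac12\mathbb P(|Z|\ge2\rho)\ge c\rho^{-p}$.

If $v$ is uniform on the sphere, a fixed $y$ with $\|y\|_2\ge\rho$ belongs to $E_v$ with probability at most $C(\tau/\rho)^{d-1}$. Hence some $v$ satisfies $\mathbb P(\xi\in E_v)\le C\nu\rho^{-p}(\tau/\rho)^{d-1}$. For this $v$, privacy requires
$$\delta\ge\rho^{-p}\big(c-Ce^\epsilon\nu(\tau/\rho)^{d-1}\big).$$
Taking $\rho=C'\tau(e^\epsilon\nu)^{1/(d-1)}$ with $C'$ large proves the claim.

**(b)** The isotropic stable density $q_d$ on $\mathbb R^d$ satisfies $q_d(y)\asymp(1+\|y\|_2)^{-d-p}$ (Blumenthal and Getoor, 1960). We view $q_d$ as a function of the radius. Its representation $q_d(y)=\mathbb E[(4\pi V)^{-d/2}e^{-\|y\|_2^2/(4V)}]$ gives $\nabla q_d=-2\pi y\,q_{d+2}$. Differentiating again yields $\|\nabla^2q_d\|\le Cq_d$. Write $q=q_d$.

The rows common to two neighbors contribute independent noise, which is post-processing. After rescaling, it suffices to compare $q$ with $q^{(t)}(y)=\mathbb E\,q(y-tZv)$, where $\|v\|_2=1$ and $t^p\le1/\sigma$.

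The density of $tZ$ at $s$ is at most $Ct^p|s|^{-1-p}$. For $|s|\le1$, Taylor's formula gives $|q(y+sv)+q(y-sv)-2q(y)|\le Cs^2q(y)$. By the symmetry of $Z$,
$$-\frac C\sigma q\le q^{(t)}-q\le\frac C\sigma(q+H),\qquad H(y)=\int_{|s|>1}q(y-sv)\,|s|^{-1-p}\,ds.$$

We need two bounds on $H$. Splitting the integral at $|s|=\|y\|_2/2$, and using that line integrals of $q$ are bounded, gives
$$H(y)\le C(1+\|y\|_2)^{-1-p}\le C(1+\|y\|_2)^{d-1}q(y).$$
Splitting at $|s|=\rho/2$ gives $\int_{\|y\|_2>\rho}(q+H)\le C\rho^{-p}$ for $\rho\ge1$.

Each output row is therefore $(C\rho^{d-1}/\sigma,\ C\rho^{-p}/\sigma)$-DP. We compose the $r$ independent rows and choose $\rho^{d-1}=\epsilon\sigma/(Cr)$. ∎

## B Proofs of the Results of Section 5

### B.1 Proof of Theorem 6(a)

**The ideal algorithm.** Put $\omega=\gamma\epsilon/128$. Let $\tau=\lceil1/\omega\rceil$ if $p\ge1$, and $\tau=\lceil(p\omega)^{-1/p}\rceil$ if $p<1$. Set $\tilde x=(\tau,x)$.

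Between neighbors, $\|\tilde x\|_p$ changes by at most one if $p\ge1$, and $F_p(\tilde x)$ changes by at most one if $p<1$. In both cases, $\log\|\tilde x\|_p$ changes by at most $\omega$. Choose an integer $K=N^{O(1)}$ such that this logarithm always lies in $[0,K\omega]$.

Let $[\,\cdot\,]$ denote clamping to $\{0,\dots,K\}$, and let $\mu_p$ be the median of $|Z|$. The algorithm has four steps.

1. Maintain $y=S\tilde x$ with an odd number $r=\Theta(\gamma^{-2})$ of counters.
2. Compute $J=\big[\lfloor\omega^{-1}\log(\operatorname{median}_j|y_j|/\mu_p)\rfloor\big]$.
3. With probability $19/20$, set $J'=[J+D]$, where $\mathbb P(D=k)\propto(1+\epsilon/2)^{-|k|}$ on $\mathbb Z$. Otherwise draw $J'$ uniformly from $\{0,\dots,K\}$.
4. Output $\widehat F=e^{p\omega J'}-\tau^p$.

The uniform draw is the usual device for converting an additive error in probability into a multiplicative one; see, for example, Blocki et al. (2023).

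**Privacy and accuracy.** The logarithm in step 2 equals $\log\|\tilde x\|_p+\xi$, where the law of $\xi$ does not depend on $x$. If we couple two neighbors through the same $\xi$, their values of $J$ differ by at most one. Hence the ideal algorithm is $(\epsilon/2)$-DP.

Since $f$ is positive and continuous at $\mu_p$, Hoeffding's inequality gives $\mathbb P(|\xi|>\gamma/8)\le1/20$ for a suitable $r$. Also, $\mathbb P(|D|>12/\epsilon)\le2e^{-4}<1/20$. With probability at least $0.85$, we therefore have
$$\big|\omega J'-\log\|\tilde x\|_p\big|\le\gamma/8+13\omega/\epsilon\le\gamma/4.$$
On this event, $|\widehat F-F_p(x)|\le\gamma F_p(x)+\gamma\tau^p$, and $\gamma\tau^p=O(\gamma^{1-\bar p}\epsilon^{-\bar p})$.

**Tolerance to approximation.** Put $\zeta=\epsilon/(160(K+1)^2)$. Suppose that an implementation changes $\mathbb P(J\ge k)$ by at most $2\zeta$, for every $x$ and $k$. Then the law of $J'$ changes by at most $\epsilon/(80(K+1))$ in total variation.

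Every value of $J'$ has probability at least $1/(20(K+1))$ under both versions. Each such probability therefore changes by a factor between $e^{-\epsilon/4}$ and $e^{\epsilon/4}$. The implementation is thus $\epsilon$-DP, and it succeeds with probability above $3/4$. We construct it in two steps, each costing $\zeta$.

**Finite precision.** The event $\{J\ge k\}$ says that a majority of the $|y_j|$ are at least $\mu_pe^{\omega k}$. By Chambers et al. (1976), an entry of $S$ can be generated from two independent uniform variables $U,U'$ as
$$\frac{\sin p\Theta}{(\cos\Theta)^{1/p}}\Big(\frac{\cos((1-p)\Theta)}{\log(1/U')}\Big)^{(1-p)/p},\qquad\Theta=\pi(U-\tfrac12).$$
This function and its gradient are bounded by $\theta^{-O(1)}$ on $[\theta,1-\theta]^2$.

Replace each uniform variable by the midpoint of its dyadic interval of length $2^{-b}$. Round the resulting entries and the thresholds to multiples of $2^{-b}$. Except with probability $\zeta/2$, all the uniform variables are at distance at least $N^{-O(1)}$ from $0$ and $1$. Each counter then moves by at most $2^{-b}N^{O(1)}$.

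The ideal counters have density at most $f(0)$. For a large enough $b=O(\log N)$, each threshold probability therefore changes by at most $\zeta$. Every counter now occupies $O(\log N)$ bits.

**A short seed.** For the non-uniform version, we use the sampling argument of Newman (1991). Draw a table of $T$ independent discretized matrices. By Hoeffding's inequality, the probability that it misestimates some threshold probability by more than $\zeta$ is at most
$$2K(2M+1)^me^{-2T\zeta^2}.$$
This is below one for some $T=N^{O(1)}$. Fix a good table. The algorithm stores a secret uniform index into it, using $O(\log N)$ bits.

For the explicit version, we follow Indyk (2006) in using Nisan's generator. By linearity, $J$ depends on the stream only through $x$. For fixed $x$ and $k$, the event $\{J\ge k\}$ can be decided by reading the matrix once, row by row, while storing one partial sum and one count. This is a read-once branching program of length and width $N^{O(1)}$. Lemma 9 fools it within $\zeta$ with a seed of $O(\log^2N)$ bits. ∎

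### B.2 Proof of Theorem 6(b)

Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. If $\|x-x'\|_1\le k$, the probabilities of any event under the two inputs differ by a factor of at most $e<3$. The two accuracy intervals must therefore intersect, so
$$F_p(x')-F_p(x)\le\gamma\big(F_p(x)+F_p(x')\big)+2B.$$

For $p\le1$, take $x=0$ and let $x'$ have $k$ entries equal to one. This gives $B\ge k/4$.

For $p>1$, let $s=\lfloor k/(4\gamma)\rfloor\ge k$, and take $x=(s-k)e_1$ and $x'=se_1$. Since $s^p-(s-k)^p\ge ks^{p-1}$,
$$2B\ge s^{p-1}(k-2\gamma s)\ge\tfrac12ks^{p-1}=\Omega(\gamma^{1-p}\epsilon^{-p}).\qquad∎$$

## C Technical Lemmas

**Lemma 7** (Steutel's theorem; Schilling et al., 2012, Chapter 9). *Let $\eta:(0,\infty)\to[0,1]$ be measurable with $\int_0^1\eta(t)\,dt/t<\infty$. Then*
$$s\mapsto\exp\Big(-\int_0^\infty\Big(\frac1t-\frac1{t+s}\Big)\eta(t)\,dt\Big)$$
*is the Laplace transform of a mixture of exponential laws, possibly with an atom at zero.*

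**Lemma 8** (Descartes' rule of signs; Pólya and Szegő, 1976, Part V). *Let $k$ be the density of $b\log X$, where $b\ne0$ and $X$ is a standard gamma variable of shape $\theta>0$. If $\varphi\in L^1(\mathbb R)$ is nonzero and has at most $j$ sign changes, then $k*\varphi$ is continuous, integrable, and has at most $j$ zeros.*

*Proof.* We have $k(y)\propto\exp(\theta y/b-e^{y/b})$, which is bounded and continuous. Substitute $s=e^{y/b}$ and $v=e^{-z/b}$ in $\int k(y-z)\varphi(z)\,dz$. Up to a positive factor, the result is
$$\mathcal L\chi(s)=\int_0^\infty e^{-sv}\chi(v)\,dv,$$
where $\chi$ has at most $j$ sign changes and the integral converges absolutely for $s>0$.

If $\chi$ has no sign change, then $\mathcal L\chi$ has no zero. Otherwise, let $\chi$ change sign at $v_0$. The derivative of $e^{sv_0}\mathcal L\chi(s)$ is $e^{sv_0}\mathcal L[(v_0-v)\chi](s)$, and $(v_0-v)\chi$ has one sign change fewer. Rolle's theorem and induction complete the proof. ∎

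**Lemma 9** (Nisan, 1992). *There is an explicit generator with seed length $O(\log^2N)$ that fools read-once branching programs of length and width $N^{O(1)}$ within any prescribed inverse-polynomial error. Each output bit can be computed from the seed in polylogarithmic time and $O(\log^2N)$ space.*

## References

- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- J. Blocki, E. Grigorescu, T. Mukherjee, S. Zhou. How to make your approximation algorithm private. APPROX/RANDOM, 2023.
- R. Blumenthal, R. Getoor. Some theorems on stable processes. *Trans. AMS*, 1960.
- J. Chambers, C. Mallows, B. Stuck. A method for simulating stable random variables. *JASA*, 1976.
- C. Dickens, J. Thaler, D. Ting. Order-invariant cardinality estimators are differentially private. NeurIPS, 2022.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
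- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.
- K. Ito, Y. Kawano, K. Kashima. Privacy protection with heavy-tailed noise for linear dynamical systems. *Automatica*, 2021.
- W. Jedidi, T. Simon. Further examples of GGC and HCM densities. *Bernoulli*, 2013.
- D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA, 2010.
- M. Kanter. Stable densities under change of scale and total variation inequalities. *Ann. Probab.*, 1975.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.
- P. Li. Estimators and tail bounds for dimension reduction in $\ell_\alpha$ using stable random projections. SODA, 2008.
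- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.
- G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*. 1976.
- *Private and Robust Algorithms on Turnstile Streams*. arXiv:2612.36327, 2026.
- R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. 2012.
- T. Simon. Positive stable densities and the bell-shape. *Proc. AMS*, 2015.
- T. Simon. Total positivity in stable semigroups. *Constr. Approx.*, 2016.
- U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping. arXiv preprint, 2024.
- A. Smith, S. Song, A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy. NeurIPS, 2020.
- L. Wang, I. Pinelis, D. Song. Differentially private fractional frequency moments estimation with polylogarithmic space. ICLR, 2022.
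- V. Zolotarev. *One-Dimensional Stable Distributions*. 1986.
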